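\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Short Proof of the Robustness Conditions for Convex State Estimators under Sparse Integrity Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state is to be estimated from $m$ sensors, up to $p$ of which report values chosen by an attacker. For estimators that minimize a sum of convex costs, Han, Mo and Xie found a sufficient condition and an almost matching necessary condition for the bias caused by the attacker to be bounded. We give a short proof of both results under the original hypotheses. They follow from a single lemma, applied once to the benign sensors and once to the malicious ones. No uniform convergence or choice of tolerances is needed.
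\end{abstract}

\section{Introduction}

Power grids and other industrial systems are operated on data from sensors that are too widely spread to be fully protected. In an integrity attack, an adversary captures some of the sensors and replaces their readings. One captured sensor can move a least squares estimate arbitrarily far, so a designer needs to know which estimators keep the damage bounded.

Han, Mo and Xie~\cite{Han2015} addressed this question for all estimators that minimize a sum of symmetric convex costs of the residues. Their answer is in terms of the slopes of the costs at infinity, assumed finite. If in every direction any $p$ sensors have a smaller total slope than the other $m-p$, the estimator is robust. If in some direction some $p$ sensors have a larger total slope than the others, it is not. This article is about the proof of these two statements.

\emph{Related Work}: The proof in~\cite{Han2015} shows that the slopes are semi-norms, that difference quotients taken at any base point converge to them, and, by Dini's theorem, that the convergence is uniform on compact sets. Each condition then receives its own argument, in which a tolerance and a threshold are chosen so that a unit step lowers the total cost. The follow-up paper~\cite{Han2016} takes the same route.

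In statistics, the corresponding subject is the breakdown point of regression with a fixed design. For scalar measurements with a common cost, it was studied by He et al.~\cite{He1990} for the $l_1$ estimator and related M-estimators, and by Mizera and M\"uller~\cite{Mizera1999} through the growth of the cost at infinity. In control, Fawzi et al.~\cite{Fawzi2014} characterized exact recovery from noiseless measurements under attack.

The closest short argument we know is that of Bako~\cite[Theorem~3]{Bako2017}, who bounds the error by comparing the cost of the estimate with the cost of the true state. He assumes that the cost stays within a constant of a norm which also bounds its increments. This leaves out costs admitted in~\cite{Han2015}, such as $|v|-\log(1+|v|)$. Kircher et al.~\cite{Kircher2019} use the same comparison for dynamical systems, under a generalized triangle inequality.

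We borrow this comparison, together with the standard device of rescaling an unbounded sequence to obtain a limiting direction~\cite[Section~8]{Rockafellar1970}. Our contribution is to combine them into one lemma that does not refer to which sensors are honest. Each of the two theorems then takes a few lines. Since the rescaling is carried out inside the cost function, the noise disappears in the limit, and the difference quotients, Dini's theorem and both threshold arguments can be dropped. We rely on two textbook facts: a bounded sequence in $\mathbb R^n$ has a convergent subsequence, and a finite convex function on $\mathbb R^n$ is continuous~\cite[Corollary~10.1.1]{Rockafellar1970}.

Section~\ref{section:setup} recalls the model, Section~\ref{section:main} proves the two conditions, and Section~\ref{section:conclusion} concludes.

\section{Problem Setup}\label{section:setup}

\subsection{System Model}

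We use the setting of~\cite{Han2015}. Sensor $i\in\mathcal S\triangleq\{1,\ldots,m\}$ observes the state $x\in\mathbb R^n$ through $z_i=H_ix+w_i\in\mathbb R^{m_i}$, where $w_i$ is noise. The estimator receives
\begin{align*}
  y_i=z_i+a_i,
\end{align*}
where $a_i$ is chosen by the attacker. We write $y,z,a$ for the stacked vectors, $\mathcal I^c$ for $\mathcal S\setminus\mathcal I$, and $\mathbb C$ for the family of all $p$-element subsets of $\mathcal S$.

\begin{definition}[$(p,m)$-sparse attack]
The set $\mathcal A$ of $(p,m)$-sparse attacks consists of the vectors $a$ for which some $\mathcal I\in\mathbb C$ satisfies $a_i=0$ for all $i\in\mathcal I^c$.
\end{definition}

\begin{definition}[Robustness]
A map $g$ from measurements to $\mathbb R^n$ is robust if for every $z$ there is a finite $\mu(z)$ with
\begin{align*}
  \norm{g(z)-g(z+a)}\leq\mu(z),\quad\forall a\in\mathcal A.
\end{align*}
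\end{definition}

Equivalently, $\{g(z+a):a\in\mathcal A\}$ is bounded for every $z$.

\subsection{The Convex Estimator}

For each sensor, let $f_i:\mathbb R^{m_i}\to\mathbb R$ be convex and non-negative, with $f_i(-v)=f_i(v)$ and $f_i(0)=0$. From now on, $g(y)$ denotes a minimizer of
\begin{align}
  F_y(\xi)\triangleq\sum_{i\in\mathcal S}f_i(y_i-H_i\xi),\quad\xi\in\mathbb R^n.
  \label{eq:cost}
\end{align}
Ties may be broken by any rule. The least squares, $l_1$, geometric median and Huber estimators all have this form.

\section{Robustness Analysis for the Convex Estimator}\label{section:main}

Convexity and $f_i(0)=0$ give
\begin{align}
  f_i(\lambda v)\leq\lambda f_i(v),\quad 0\leq\lambda\leq1.
  \label{eq:shrink}
\end{align}
Hence $f_i(tH_iu)/t$ is non-decreasing in $t>0$, and the slope
\begin{align}
  C_i(u)\triangleq\lim_{t\to\infty}\frac{f_i(tH_iu)}{t}
  \label{eq:slope}
\end{align}
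exists in $[0,\infty]$. Both theorems of~\cite{Han2015} assume that $C_i(u)$ is finite for all $i$ and $u$, and we assume this throughout. By~\eqref{eq:slope}, $C_i(\lambda u)=\lambda C_i(u)$ for $\lambda>0$, and $C_i$ is convex as a pointwise limit of convex functions. Being finite and convex, $f_i$ and $C_i$ are continuous.

We need two lemmas. The first is classical (see~\cite[Theorem~8.5]{Rockafellar1970} and~\cite[Lemma~2(iii)]{Han2015}), and we prove it directly.

\begin{lemma}\label{lemma:increment}
For all $v\in\mathbb R^{m_i}$ and $u\in\mathbb R^n$,
\begin{align*}
  f_i(v-H_iu)-f_i(v)\leq C_i(u).
\end{align*}
\end{lemma}

\begin{proof}
For $t\geq2$, the point $v-H_iu$ is the convex combination of $v$, $2v$ and $-tH_iu$ with weights $1-2/t$, $1/t$ and $1/t$. By convexity and symmetry,
\begin{align*}
  f_i(v-H_iu)\leq\Big(1-\frac2t\Big)f_i(v)+\frac{f_i(2v)}{t}+\frac{f_i(tH_iu)}{t}.
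\end{align*}
Let $t\to\infty$.
\end{proof}

The second lemma concerns a group of sensors that agree on a state $\xi_k$, up to fixed residues. Its short proof is in the appendix.

\begin{lemma}\label{lemma:group}
Let $\mathcal J\subseteq\mathcal S$. Let the measurements $y^k$ and the states $\xi_k$, $k=1,2,\ldots$, satisfy
\begin{align*}
  y_i^k=H_i\xi_k+r_i,\quad\forall i\in\mathcal J,
\end{align*}
where $r_i$ does not depend on $k$. If $(\xi_k-g(y^k))/t_k\to u$ for some positive numbers $t_k\to\infty$, then
\begin{align}
  \sum_{i\in\mathcal J}C_i(u)\leq\sum_{i\in\mathcal J^c}C_i(u).
  \label{eq:group}
\end{align}
\end{lemma}

\begin{remark}
In the mechanical picture of~\cite{Han2015}, $C_i(u)$ is the largest force that sensor $i$ can exert along $u$. Lemma~\ref{lemma:group} says that the estimate can be held arbitrarily far from the state on which a group agrees only if the other sensors can match the full force of that group. The group may be benign or malicious.
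\end{remark}

Applying the lemma to the benign sensors gives Theorem~1 of~\cite{Han2015}.

\begin{theorem}[Sufficient condition]\label{theorem:sufficient}
Suppose that all the $C_i$ are finite and that
\begin{align}
  \sum_{i\in\mathcal I}C_i(u)<\sum_{i\in\mathcal I^c}C_i(u)
  \label{eq:sufficient}
\end{align}
for every $u\neq0$ and every $\mathcal I\in\mathbb C$. Then $g$ is robust.
\end{theorem}

\begin{proof}
Otherwise there are $z$ and $y^k=z+a^k$, with $a^k\in\mathcal A$, such that $t_k\triangleq\norm{g(y^k)}\to\infty$. Since $\mathbb C$ is finite and the unit sphere is compact, we may pass to a subsequence along which all $a^k$ vanish outside the same $\mathcal I\in\mathbb C$ and $-g(y^k)/t_k$ tends to a unit vector $u$. Lemma~\ref{lemma:group} with $\mathcal J=\mathcal I^c$, $\xi_k=0$ and $r_i=z_i$ now contradicts~\eqref{eq:sufficient}.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lemma:group} uses only that $g(y^k)$ costs no more than $\xi_k$. The argument above therefore also shows that the non-empty closed set $\{\xi:F_y(\xi)\leq F_y(0)\}$ is bounded for every $y$. Thus, under~\eqref{eq:sufficient}, a minimizer of~\eqref{eq:cost} automatically exists.
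\end{remark}

Applying the lemma to the malicious sensors, with the attack used in~\cite{Han2015}, gives Theorem~2 of that paper.

\begin{theorem}[Necessary condition]\label{theorem:necessary}
Suppose that all the $C_i$ are finite and that
\begin{align}
  \sum_{i\in\mathcal I_0}C_i(u_0)>\sum_{i\in\mathcal I_0^c}C_i(u_0)
  \label{eq:necessary}
\end{align}
for some unit vector $u_0$ and some $\mathcal I_0\in\mathbb C$. Then $g$ is not robust.
\end{theorem}

\begin{proof}
Fix any $z$. Let $y_i^k=kH_iu_0$ for $i\in\mathcal I_0$ and $y_i^k=z_i$ otherwise, so that $y^k-z\in\mathcal A$. If $g$ were robust, then $g(y^k)$ would be bounded, and so $(ku_0-g(y^k))/k\to u_0$. Lemma~\ref{lemma:group} with $\mathcal J=\mathcal I_0$, $\xi_k=ku_0$, $r_i=0$ and $t_k=k$ would then contradict~\eqref{eq:necessary}.
\end{proof}

We close the section with two observations that are not needed above. First, the last proof reaches its contradiction as soon as $g(y^k)/k\to0$ along a subsequence. Hence $\liminf_k\norm{g(y^k)}/k>0$: for every $z$, the bias grows at least in proportion to the size of this attack.

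Second, the case of equality, which neither theorem covers, cannot be decided from the $C_i$ alone. Take $n=1$, $m=3$, $p=1$, $H_i=1$ and $\rho(v)=\sqrt{1+v^2}-1$, so that $|\rho'|<1$. The two choices
\begin{align*}
  (f_1,f_2,f_3)=(2\rho,|\cdot|,|\cdot|)\quad\text{and}\quad(2|\cdot|,\rho,\rho)
\end{align*}
both have slopes $(2|u|,|u|,|u|)$. For the first, $F_y$ strictly increases as $\xi$ moves away from the interval spanned by any two of the measurements. The estimate thus lies between two benign measurements and is robust. For the second, $g(y)=y_1$, which is not robust.

\section{Concluding Remarks}\label{section:conclusion}

We have derived the sufficient and the necessary condition of Han, Mo and Xie from one lemma about a group of sensors that agree on a state. The two proofs differ in which group is chosen. The proof of Theorem~\ref{theorem:sufficient} is by contradiction and supplies no numerical value for $\mu(z)$. Explicit bounds, under other assumptions on the costs, can be found in~\cite{Bako2017,Kircher2019}.

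\section{Appendix}
\subsection*{Proof of Lemma~\ref{lemma:group}:}

Put $d_k=\xi_k-g(y^k)$ and move from $g(y^k)$ to $\xi_k$. The cost of a sensor $i\in\mathcal J$ changes from $f_i(r_i+H_id_k)$ to $f_i(r_i)$. The cost of a sensor $i\in\mathcal J^c$ rises by at most $C_i(d_k)$, by Lemma~\ref{lemma:increment} with $v=y_i^k-H_ig(y^k)$. The total cost cannot fall, because $g(y^k)$ is a minimizer. Therefore
\begin{align*}
  \sum_{i\in\mathcal J}f_i(r_i+H_id_k)\leq\sum_{i\in\mathcal J}f_i(r_i)+\sum_{i\in\mathcal J^c}C_i(d_k).
\end{align*}
Fix $s>0$. For $t_k\geq s$, divide by $t_k$ and apply~\eqref{eq:shrink} with $\lambda=s/t_k$ on the left:
\begin{multline*}
  \sum_{i\in\mathcal J}\frac1s\,f_i\Big(s\,\frac{r_i+H_id_k}{t_k}\Big)\\
  \leq\sum_{i\in\mathcal J}\frac{f_i(r_i)}{t_k}+\sum_{i\in\mathcal J^c}C_i\Big(\frac{d_k}{t_k}\Big).
\end{multline*}
As $k\to\infty$ we have $t_k\to\infty$ and $d_k/t_k\to u$, so the continuity of $f_i$ and $C_i$ gives
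\begin{align*}
  \sum_{i\in\mathcal J}\frac{f_i(sH_iu)}{s}\leq\sum_{i\in\mathcal J^c}C_i(u).
\end{align*}
Letting $s\to\infty$ yields~\eqref{eq:group}.\hfill$\blacksquare$

\end{document}
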